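# COEFFICIENT VERSUS SIGNAL MAP ESTIMATION IN FRAME-BASED INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal in $\mathbb R^N$ is synthesized from a frame of $K>N$ vectors with independent log-concave coefficients. The maximum a posteriori (MAP) rule can be applied to the coefficients or to the signal, and the two resulting estimates are compared. For denoising in white Gaussian noise of unit variance, their squared distance never exceeds $K-N$, and for every frame this bound is attained by some prior and observation. The largest mean-square distance, over all frames and priors, is of order $K-N$ in general and of order $\sqrt{NK}-N$ for even priors. Every unit-norm tight frame of sufficiently large redundancy $r=K/N$ admits a Laplace prior under which the coefficient rule is worse than the noisy data by a factor of order at least $\sqrt{r/\ln r}$. The two rules agree for all data only if the redundant coefficients are Gaussian, provided either that the potentials grow polynomially and are most curved at their minimum, or that they are supercoercive and the frame is in general position with $r<2$. Examples show that this characterization fails in general.

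## 1 Introduction

A widely used model in signal recovery represents the unknown as $\overline x=\sum_{k=1}^K\overline\xi_ke_k$, where $(e_k)_{1\le k\le K}$ is a frame of $\mathbb R^N$, i.e., a spanning family, and the coefficients are independent with log-concave densities. Chaux, Combettes, Pesquet, and Wajs [3] showed that MAP estimation of the coefficients then leads to a convex problem which can be solved by a fully split proximal algorithm. In [3, Remark 2.5], they note that one could instead seek the MAP estimate of $\overline x$ itself. They observe that the two strategies are equivalent for an orthonormal basis, and that the second is usually much less tractable for an overcomplete frame. We ask what is lost by adopting the first.

This question differs from the comparison of analysis and synthesis priors in [5], since both of our estimates derive from the same prior. MAP estimates are known to be fragile: in noiseless compressed sensing with Laplace coefficients, $\ell^1$ minimization can be outperformed by least squares [7]. On the other hand, they are Bayes estimators for suitable Bregman losses [2, 10], and the expected error of a smooth log-concave model is controlled by its dimension [10, Proposition 3.1] (see also [4]). Here this yields a risk $O(N)$ for the signal estimate and $O(K)$ for the coefficient estimate, hence a mean-square distance $O(K)$. We know of no sharper general comparison. Exact agreement between maximization and integration has been studied for normal models in [8], and for one-dimensional exponential families at all sample sizes in [1].

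The goal of this paper is to determine the size of the discrepancy and to examine when it vanishes. The problem is stated in Section 2 and the tools are gathered in Section 3. In Section 4, we obtain the sharp bound $K-N$, which holds for every observation. In Section 5, we show that, for even priors and Gaussian noise, the risk bound $O(K)$ improves to $O(\sqrt{NK})$. This order is optimal, and it leads to the order of the largest mean-square discrepancy for all $N<K$. Section 6 shows that agreement characterizes Gaussian priors within two classes of models. Finally, non-Gaussian models in which the estimates agree are constructed in Section 7.

## 2 Problem formulation

### 2.1 Notation, assumptions, and problem statement

Throughout, $\mathcal H=\mathbb R^N$, $\mathbb K=\{1,\dots,K\}$ with $K>N$, and $(e_k)_{k\in\mathbb K}$ is a frame of $\mathcal H$ made up of nonzero vectors. We set
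$$F\colon x\mapsto(\langle x\mid e_k\rangle)_{k\in\mathbb K},\qquad \mathcal N=\ker F^*,\qquad d=\dim\mathcal N=K-N,\qquad r=K/N.$$
Coefficient vectors are written $\mathsf x=(\xi_k)_{k\in\mathbb K}$. The class of proper lower semicontinuous convex functions is $\Gamma_0$, the conjugate of $f$ is $f^*$, and $\operatorname{prox}_fz$ is the minimizer of $f+\|\cdot-z\|^2/2$. The letters $c$ and $C$ denote strictly positive universal constants, which may change from line to line.

**Assumption 2.1** For every $k\in\mathbb K$, $\phi_k\in\Gamma_0(\mathbb R)$ and $0<\int e^{-\phi_k}<+\infty$. The random vector $\overline{\mathsf X}$ has density proportional to $e^{-\Phi}$, where $\Phi(\mathsf x)=\sum_k\phi_k(\xi_k)$, and $\overline X=F^*\overline{\mathsf X}$.

This assumption is always in force. It implies that $\Phi$ grows at least linearly. Set $\psi_k=\phi_k^*$ and
$$h(x)=\min_{F^*\mathsf x=x}\Phi(\mathsf x),\qquad g(x)=-\ln\int_{F^*\mathsf x=x}e^{-\Phi(\mathsf x)}\,d\mathsf x,\tag{2.1}$$
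where the integral is taken with respect to $d$-dimensional Lebesgue measure. Both functions are coercive and lie in $\Gamma_0(\mathcal H)$; for $g$, this follows from Prékopa's theorem [11] and Fatou's lemma. The density of $\overline X$ is proportional to $e^{-g}$, and
$$h^*(s)=\sum_{k\in\mathbb K}\psi_k(\langle s\mid e_k\rangle).\tag{2.2}$$

**Problem 2.2** Let $\Psi\colon\mathcal H\to\mathbb R$ be a negative log-likelihood which is convex, differentiable, and bounded below. The objective is to compare
$$\tilde x\in\operatorname{Argmin}(h+\Psi)\quad\text{and}\quad\hat x\in\operatorname{Argmin}(g+\Psi).$$

The *coefficient estimate* $\tilde x$ is that of [3], since $\tilde x=F^*\tilde{\mathsf x}$ for a minimizer $\tilde{\mathsf x}$ of $\Phi+\Psi\circ F^*$. We call $\hat x$ the *signal estimate*.

### 2.2 Gaussian observations

In the *Gaussian model*, one observes a realization $z$ of $Z=T\overline X+V$, where $T\colon\mathcal H\to\mathbb R^M$ is linear and $V$ is a standard Gaussian vector independent of $\overline{\mathsf X}$. Thus $\Psi=\|T\cdot-z\|^2/2$. Other invertible noise covariances reduce to this case by whitening. The vectors $T\tilde x$ and $T\hat x$ are values at $z$ of proximity operators, so they are unique and nonexpansive in $z$. The risks are
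$$\tilde R=\mathsf E\|T(\tilde x-\overline X)\|^2\quad\text{and}\quad\hat R=\mathsf E\|T(\hat x-\overline X)\|^2.$$
*Denoising* is the case $T=\mathrm{Id}$. Then $\tilde x=\operatorname{prox}_hz$, $\hat x=\operatorname{prox}_gz$, and the unprocessed observation has risk $N$.

For a positive semidefinite matrix $S$, set $\delta(S)=\operatorname{tr}\big(S(\mathrm{Id}+S)^{-1}\big)$. The function $\delta$ is concave and nondecreasing, and $\delta(S)\le\operatorname{rank}S$. If $\Sigma$ is the covariance of $T\overline X$, then $\delta(\Sigma)$ is the risk of the Wiener filter.

## 3 Basic tools

The first fact is essentially known [4, 10]. We include a proof which requires no smoothness.

**Lemma 3.1** *In the Gaussian model, $\hat R\le N$.*

*Proof.* Fix $z$ and set $f(x)=(g+\Psi)(\hat x+x)$. The function $f-\|T\cdot\|^2/2$ is convex and is minimized at $0$. Hence $f(tx)\le f(x)-(1-t^2)\|Tx\|^2/2$ for $t\in\,]0,1[$. By Jensen's inequality,
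$$t^{-N}=\frac{\int e^{-f(tx)}dx}{\int e^{-f(x)}dx}\ge\exp\Big(\frac{1-t^2}2\,\mathsf E\big(\|T(\overline X-\hat x)\|^2\mid Z=z\big)\Big).$$
Take logarithms, divide by $1-t$, and let $t\uparrow1$. ☐

The next lemma combines two classical Gaussian inequalities.

**Lemma 3.2** *Let $(\chi_k)_{1\le k\le n}$ be even nonnegative functions in $\Gamma_0(\mathbb R)$ which are finite near $0$, let $(b_k)_{1\le k\le n}$ be vectors in $\mathbb R^M$, and set $f=\sum_k\chi_k(\langle\cdot\mid b_k\rangle)$. Let $G$ be a standard normal variable. Then*
$$\mathsf E\min_w\Big(f(w)+\frac12\|V-w\|^2\Big)\le-\sum_{k=1}^n\ln\mathsf Ee^{-\chi_k(\|b_k\|G)}.$$

*Proof.* Let $\gamma$ be the law of $V$ and set $\nu=e^{-f}\gamma/\mathsf Ee^{-f(V)}$. Talagrand's inequality [14] provides a coupling of $V$ with a vector $V'$ of law $\nu$ such that
$$\tfrac12\mathsf E\|V-V'\|^2\le\int\ln\frac{d\nu}{d\gamma}\,d\nu=-\mathsf Ef(V')-\ln\mathsf Ee^{-f(V)}.$$
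The left-hand side of the claim is therefore at most $-\ln\mathsf Ee^{-f(V)}$. Šidák's inequality [13] states that the $\gamma$-measure of an intersection of symmetric slabs is at least the product of their measures. Since $e^{-\chi_k}$ is a mixture of characteristic functions of symmetric intervals, it yields $\mathsf Ee^{-f(V)}\ge\prod_k\mathsf Ee^{-\chi_k(\|b_k\|G)}$. ☐

The following result is the key to Section 5. A random point of the cube has squared norm about $K/3$, but its image under a matrix $B$ can be approximately resynthesized from a point of the cube with squared norm $O(\delta(BB^*))$. The divergence computation is of the type used for degrees of freedom in constrained regression [9].

**Proposition 3.3** *Let $B\in\mathbb R^{M\times K}$, let $\mathsf U$ be uniform on $[-1,1]^K$, and let $\theta=\theta(\mathsf U)$ minimize $\|\theta\|^2+\|B(\theta-\mathsf U)\|^2$ over $[-1,1]^K$. Then*
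$$\mathsf E\|\theta\|^2+\mathsf E\|B(\theta-\mathsf U)\|^2\le\delta(BB^*)/2.$$

*Proof.* Testing the optimality condition at the feasible point $\mathsf U$ gives
$$\|\theta\|^2+\|B(\theta-\mathsf U)\|^2\le\langle\theta\mid\mathsf U\rangle.\tag{3.1}$$
By strong convexity, $\theta$ is a Lipschitz function of $\mathsf U$. Partition the cube according to the set $J=\{k\mid|\theta_k|<1\}$ and the signs of the other coordinates of $\theta$. Let $B_J$ consist of the columns of $B$ indexed by $J$. On each cell, the coordinates of $\theta$ outside $J$ are constant and $\theta_J+B_J^*B(\theta-\mathsf U)=0$. Hence, almost everywhere on the cell,
$$\partial\theta_J/\partial\mathsf U_J=(\mathrm{Id}+B_J^*B_J)^{-1}B_J^*B_J.$$
Thus $\partial_k\theta_k\ge0$ for every $k$, and $\sum_k\partial_k\theta_k=\delta(B_JB_J^*)\le\delta(BB^*)$. Integration by parts gives
$$\mathsf E\langle\theta\mid\mathsf U\rangle=\sum_k\mathsf E\Big(\frac{1-U_k^2}2\,\partial_k\theta_k\Big)\le\frac{\delta(BB^*)}2,$$
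and the claim follows from (3.1). ☐

## 4 Worst-case discrepancy

**Theorem 4.1** *The following hold.*

(i) *In Problem 2.2,*
$$\langle\hat x-\tilde x\mid\nabla\Psi(\hat x)-\nabla\Psi(\tilde x)\rangle\le K-N.$$
*In particular, in the Gaussian model, $\|T(\hat x-\tilde x)\|^2\le K-N$ for every $z$.*

(ii) *For every frame, there exist $\omega>0$ and $z\in\mathcal H$ such that denoising with coefficients uniform on $[-\omega,\omega]$ gives $\|\hat x-\tilde x\|^2=K-N$.*

*Proof.* (i): We use a homothety argument in the spirit of Rogers and Shephard [12]. Set $s=-\nabla\Psi(\tilde x)$, $\Phi_s=\Phi-\langle Fs\mid\cdot\rangle$, and $g_s=g-\langle s\mid\cdot\rangle$. Then $\tilde{\mathsf x}$ minimizes $\Phi_s$, and $e^{-g_s(x)}$ is the integral of $e^{-\Phi_s}$ over the fiber $\{F^*\mathsf x=x\}$.

Let $t\in\,]0,1[$ and $x_t=\tilde x+t(\hat x-\tilde x)$. The homothety with center $\tilde{\mathsf x}$ and ratio $t$ maps the fiber over $\hat x$ onto the fiber over $x_t$. It multiplies volumes by $t^d$ and, by convexity, does not increase $\Phi_s$. Therefore
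$$g_s(x_t)\le g_s(\hat x)-d\ln t.$$
On the other hand, $\nabla\Psi(\tilde x)-\nabla\Psi(\hat x)\in\partial g_s(\hat x)$, so that
$$g_s(x_t)\ge g_s(\hat x)+(1-t)\langle\hat x-\tilde x\mid\nabla\Psi(\hat x)-\nabla\Psi(\tilde x)\rangle.$$
Combine these inequalities, divide by $1-t$, and let $t\uparrow1$.

(ii): Since the prior is even, we may change the signs of the frame vectors and assume that some $u\in\mathcal H$ satisfies $\langle u\mid e_k\rangle\ge1$ for every $k$. Let $p(x)$ be the volume of $\{\eta\in[0,+\infty[^K\mid F^*\eta=x\}$. Every point of this set satisfies $\sum_k\eta_k\le\langle u\mid x\rangle$. The function $p$ is upper semicontinuous, positively homogeneous of degree $d$, and not identically zero. Hence $p(x)e^{-\|x\|^2/2}$ has a maximizer $x_0$, and maximality along its ray gives $\|x_0\|^2=d$.

Take $\omega>0$ with $2\omega\ge\langle u\mid x_0\rangle$, and set $z=\omega\sum_ke_k$. Then $z$ minimizes $h$, so $\tilde x=z$. The substitution $\xi_k=\omega-\eta_k$ shows that $e^{-g(z-x)}\le p(x)$, with equality at $x_0$. Thus $\hat x=z-x_0$. ☐

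**Remark 4.2** The proof of (i) does not use the independence of the coefficients.

## 5 Mean-square discrepancy

In this section we work in the Gaussian model. The extremal prior of Theorem 4.1(ii) is even. Nonetheless, for even priors and large redundancy, the typical discrepancy is much smaller than $K-N$.

### 5.1 Upper bound

**Theorem 5.1** *Suppose that the functions $(\phi_k)_{k\in\mathbb K}$ are even, and let $\Sigma$ be the covariance of $T\overline X$. Then*
$$\tilde R\le C\sqrt{K\,\delta(\Sigma)}\le C\sqrt{KN}.$$

*Proof.* After rescaling the frame vectors, we may assume that the coefficients have unit variance. We may also assume that $\phi_k(0)=0$. Let $A=TF^*$ have columns $(a_k)_{k\in\mathbb K}$, so that $\Sigma=AA^*$. Set $\delta_0=\delta(\Sigma)$, $y=A\overline{\mathsf X}$, and $\tilde y=T\tilde x$.

*Step 1: a coefficient vector with small penalty.* For $t\ge0$, set $\rho_k(t)=\max\{\xi\mid\phi_k(\xi)\le t\}$. This function is concave, nonnegative, and nondecreasing. Since $e^{-\phi_k(\xi)}=\int_{t\ge\phi_k(\xi)}e^{-t}dt$, we can write the $k$th coefficient as $\rho_k(Y_k)U_k$. Here $U_k$ is uniform on $[-1,1]$, $Y_k$ has density proportional to $\rho_k(t)e^{-t}$, and all these variables and $V$ are independent.

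Since $\rho_k(t)/t$ is nonincreasing, $Y_k$ is stochastically smaller than a variable with density $te^{-t}$. Since $\rho_k$ is nondecreasing, $Y_k$ is stochastically larger than a variable with density $e^{-t}$. Together with the variance normalization, this gives
$$\mathsf EY_k^2\le6,\qquad\mathsf P(Y_k\ge1)\ge1/e,\qquad\mathsf E\rho_k(Y_k)^2=3.\tag{5.1}$$

Conditionally on $(Y_k)_{k\in\mathbb K}$, apply Proposition 3.3 to $B=A\operatorname{diag}(\rho_k(Y_k))/\sqrt3$. Set $\mathsf x'=(\rho_k(Y_k)\theta_k)_{k\in\mathbb K}$ and $y'=A\mathsf x'$. As $\mathsf EBB^*=\Sigma$ and $\delta$ is concave,
$$\mathsf E\|\theta\|^2+\tfrac13\mathsf E\|y'-y\|^2\le\delta_0/2.$$
By convexity, $\Phi(\mathsf x')\le\sum_k|\theta_k|Y_k$. Hence (5.1) and Cauchy–Schwarz yield
$$\mathsf E\Phi(\mathsf x')\le\sqrt{3K\delta_0}\quad\text{and}\quad\mathsf E\|y'-y\|^2\le3\delta_0/2.\tag{5.2}$$

*Step 2: a dual vector close to the noise.* Set $H=\sum_k\psi_k(\langle\cdot\mid a_k\rangle)$, $W=(\mathrm{Id}+\Sigma)^{-1}$, $w=\operatorname{prox}_{H\circ W}V$, and $s=Ww$. Then $V-s=(\mathrm{Id}-W)V+W(V-w)$. The eigenvalues of $W$ lie in $[0,1]$, so convexity of the square in an eigenbasis gives
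$$\|V-s\|^2\le\langle(\mathrm{Id}-W)V\mid V\rangle+\|V-w\|^2.$$
By Lemma 3.2,
$$\mathsf E\big(H(s)+\|V-s\|^2\big)\le\delta_0-2\sum_k\ln\mathsf Ee^{-\psi_k(\|Wa_k\|G)}.$$

It follows from (5.1) that $\rho_k(1)\le\sqrt{3e}<3$. Thus $\phi_k(\xi)\ge|\xi|/3$ for $|\xi|\ge3$, and $\psi_k(t)\le3|t|$ for $|t|\le1/3$. Consequently $e^{-\psi_k(t)}\ge(1-3|t|)_+$ for every $t$. The function $b\mapsto\mathsf E(1-3b|G|)_+$ is continuous, strictly positive, and at least $1-3b$ on $[0,1/2]$, so it is at least $e^{-Cb}$ there. Moreover,
$$\|Wa_k\|\le\|WA\|\le1/2\quad\text{and}\quad\sum_k\|Wa_k\|^2=\operatorname{tr}(W\Sigma W)\le\delta_0.$$
Altogether,
$$\mathsf E\big(H(s)+\|V-s\|^2\big)\le\delta_0+C\sum_k\|Wa_k\|\le\delta_0+C\sqrt{K\delta_0}.\tag{5.3}$$

*Step 3: conclusion.* Comparing the values of $\Phi+\Psi\circ F^*$ at $\tilde{\mathsf x}$ and $\mathsf x'$, we get
$$\tfrac12\|\tilde y-y\|^2\le\Phi(\mathsf x')+\tfrac12\|y'-y\|^2-\langle V\mid y'\rangle+\langle V\mid\tilde y\rangle-\Phi(\tilde{\mathsf x}).$$
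By the Fenchel–Young inequality,
$$\begin{aligned}\langle V\mid\tilde y\rangle-\Phi(\tilde{\mathsf x})&\le H(s)+\langle V-s\mid\tilde y\rangle\\&\le H(s)+\|V-s\|^2+\tfrac14\|\tilde y-y\|^2+\langle V-s\mid y\rangle.\end{aligned}$$
The pair $(y,y')$ is independent of $(V,s)$, and $y$ and $V$ are centered. Hence $\langle V\mid y'\rangle$ and $\langle V-s\mid y\rangle$ have zero mean. Taking expectations and using (5.2) and (5.3), we obtain $\tilde R\le7\delta_0+C\sqrt{K\delta_0}$. Since $\delta_0\le N<K$, the proof is complete. ☐

### 5.2 Lower bounds

Up to a logarithm, the order $\sqrt{KN}$ is reached in every unit-norm tight frame by the standard $\ell^1$ synthesis estimator, with a correctly specified prior.

**Theorem 5.2** *Suppose that $\|e_k\|\equiv1$ and $F^*F=r\,\mathrm{Id}$. Let $n\le K$ be the number of distinct frame vectors, and set $\ell=\ln(192n/N)$ and $\omega=(12r\ell)^{1/4}$. Then denoising with $\phi_k\equiv\omega|\cdot|$ gives*
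$$\sqrt{\tilde R/N}\ge\Big(\frac r{48\ell}\Big)^{1/4}-1.$$
*In particular, when $r$ exceeds a universal constant, $\tilde R\ge cN\sqrt{r/\ln r}$, and $\tilde R\ge c\sqrt{KN}$ if the frame is a repeated orthonormal basis.*

*Proof.* By (2.2), $h$ is the support function of $P=\{s\mid\max_k|\langle s\mid e_k\rangle|\le\omega\}$. Moreau's decomposition therefore gives $\|\tilde x\|=\operatorname{dist}(Z,P)$. Set $m^2=\mathsf E\|\overline X\|^2=2K/\omega^2$.

Let $(Y_k)_{k\in\mathbb K}$ be standard exponential variables and let $(G_k,G_k')_{k\in\mathbb K}$ be standard normal variables, all independent. Since $\sqrt{2Y_k}\,G_k/\omega$ has the prescribed Laplace law, we may write $\overline X=X'+X''$, where
$$X'=\frac1\omega\sum_k\sqrt{2\min\{Y_k,3\}}\,G_ke_k,\qquad X''=\frac1\omega\sum_k\sqrt{2(Y_k-3)_+}\,G_k'e_k.$$
We have $\mathsf E\|X''\|^2=e^{-3}m^2\le m^2/16$.

Given $(Y_k)_{k\in\mathbb K}$, the vector $X'$ is centered Gaussian with covariance at most $\beta^2\mathrm{Id}$, where $\beta^2=6r/\omega^2$. Since $\operatorname{dist}(\cdot,P)^2$ is convex, Jensen's inequality gives $\mathsf E\operatorname{dist}(X',P)^2\le\mathsf E\operatorname{dist}(\beta V,P)^2$. Now apply Lemma 3.2 to the $n$ distinct vectors, with $\chi_k$ equal to $0$ on $[-\omega/\beta,\omega/\beta]$ and to $+\infty$ elsewhere. As $\mathsf P(|G|>\omega/\beta)\le e^{-\omega^2/(2\beta^2)}=e^{-\ell}$, we obtain
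$$\mathsf E\operatorname{dist}(X',P)^2\le-2\beta^2n\ln(1-e^{-\ell})\le4\beta^2ne^{-\ell}=m^2/16.$$
Since $\|\tilde x\|\le\operatorname{dist}(X',P)+\|X''\|+\|V\|$, Minkowski's inequality yields $\sqrt{\tilde R}\ge m/2-\sqrt N$. Finally, $m^2/4=N\sqrt{r/(48\ell)}$. ☐

The constants have not been optimized, and Theorem 5.2 is informative only for large $r$. The next result covers all redundancies.

**Corollary 5.3** *Let $\Delta(N,K)$ be the supremum of $\mathsf E\|T(\hat x-\tilde x)\|^2$ over all frames of $K$ vectors in $\mathbb R^N$, all operators $T$, and all potentials satisfying Assumption 2.1. Let $\Delta_{\rm even}(N,K)$ be the same supremum restricted to even potentials. Then the following hold, and the lower bounds are achieved in denoising.*

(i) $\max\{(K-N)/4,\ K-\sqrt{2NK}\}\le\Delta(N,K)\le K-N$.

(ii) $c(\sqrt{NK}-N)\le\Delta_{\rm even}(N,K)\le C(\sqrt{NK}-N)$.

*Proof.* The upper bound in (i) follows from Theorem 4.1. It implies that in (ii) when $r\le4$, since then $r-1\le3(\sqrt r-1)$. When $r>4$, use Theorem 5.1, Lemma 3.1, and $\sqrt r\le2(\sqrt r-1)$.

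For the lower bounds, repeat the $i$th canonical basis vector $k_i$ times, where $k_i\in\{\lfloor r\rfloor,\lceil r\rceil\}$ and $\sum_ik_i=K$. Denoising then decouples into $N$ scalar problems. Consider one of them, with $k\ge2$ coefficients.

(i): Take exponential coefficients with rate $\omega=\sqrt k$. Up to constants, $h(x)=\omega x$ on $[0,+\infty[$ and $g(x)=\omega x-(k-1)\ln x$ on $]0,+\infty[$, both being $+\infty$ elsewhere. With $\zeta=Z-\omega$, [3, Examples 4.9 and 4.10] give
$$\hat x-\tilde x=\tfrac12\Big(\sqrt{\zeta^2+4(k-1)}-|\zeta|\Big).$$
The square of this expression is convex and decreasing in $|\zeta|$, and $\mathsf E\zeta^2=2$. By Jensen's inequality,
$$\mathsf E|\hat x-\tilde x|^2\ge k-\sqrt{2k-1}\ge(k-1)/4.$$
This also holds for $k=1$. Sum over the scalar problems, noting that $\sum_i\sqrt{2k_i-1}\le\sqrt{2NK}$.

(ii): Take the Laplace prior of Theorem 5.2. That theorem and Lemma 3.1 give $\mathsf E|\hat x-\tilde x|^2\ge c\sqrt k$ for large $k$. For every $k\ge2$, $g$ is differentiable whereas $h=\omega|\cdot|$ is not, so their proximity operators differ on an open set and $\mathsf E|\hat x-\tilde x|^2>0$. After decreasing $c$, the bound $c\sqrt k$ thus holds for every $k\ge2$. If $r<2$, there are $K-N\ge\sqrt{NK}-N$ scalar problems with $k=2$. If $r\ge2$, all $N$ of them have $k\ge\max\{2,r/2\}$. ☐

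## 6 Exact models

We call the model *exact* if $g=h+\kappa$ for some $\kappa\in\mathbb R$. A function in $\Gamma_0$ is determined up to a constant by its proximity operator. Exactness therefore means that the two estimates agree for every $z$ in denoising, and it implies that the two solution sets in Problem 2.2 agree for every $\Psi$.

An index $k$ is *redundant* if $e_k$ lies in the span of the other frame vectors or, equivalently, if the $k$th coordinate does not vanish identically on $\mathcal N$. We denote by $L_k\in\,]0,+\infty]$ the least Lipschitz constant of $\phi_k'$, with $L_k=+\infty$ if $\phi_k$ has no Lipschitz derivative on $\mathbb R$.

**Theorem 6.1** *Suppose that one of the following holds.*

(i) *Each $\phi_k$ is real-valued with at most polynomial growth, $\phi_k\ge\phi_k(0)=0$, and $\lim_{\xi\to0}2\phi_k(\xi)/\xi^2=L_k$.*

(ii) *Each $\phi_k$ is supercoercive, i.e., $\phi_k(\xi)/|\xi|\to+\infty$ as $|\xi|\to+\infty$; any $N$ frame vectors are linearly independent; and $K<2N$.*

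*Then the model is exact if and only if every redundant coefficient is Gaussian.*

Condition (i) places no restriction on the frame. It covers the Laplace, Huber, smoothed Laplace, and maximum entropy potentials of [3, Section 4], as well as generalized Gaussians with $p\le2$. In particular, it covers the potentials used in the experiments of [3]. Condition (ii) requires no smoothness or symmetry.

The proof rests on a comparison of second differences. For $s\in\mathcal H$, we write $s_k=\langle s\mid e_k\rangle$.

**Lemma 6.2** *Suppose that the model is exact and that the potentials are real-valued with at most polynomial growth. Let $s\in\mathcal H$ and $\mathsf x\in\mathbb R^K$ satisfy $s_k\in\partial\phi_k(\xi_k)$ for every $k$. Equip $\mathsf x+\mathcal N$ with the probability density proportional to $e^{-\Phi}$. For redundant $k$, let $\pi_k$ be the density of the $k$th coordinate and set $Q_k=\int\pi_k\,d\phi_k'$.*

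*Let $u\in\mathcal H$ be such that $S=\{k\mid u_k\ne0\}$ consists of redundant indices, and suppose that, for some reals $(\mu_k)_{k\in S}$,*
$$(\forall k\in S)\quad\psi_k(s_k+t)\le\psi_k(s_k)+t\xi_k+\mu_kt^2/2+o(t^2)\quad\text{as }t\to0.$$
*Then*
$$\sum_{k\in S}\frac{u_k^2}{L_k}\le\sum_{k\in S}\frac{u_k^2}{Q_k}\le\sum_{k\in S}\mu_ku_k^2.\tag{6.1}$$

*Proof.* The density $\pi_k$ is strictly positive and log-concave, hence continuous with exponential decay. Thus $0<Q_k<+\infty$ and $Q_k\le L_k$, which gives the first inequality.

Set $w_k=u_k/Q_k$ on $S$, $y=\sum_{k\in S}w_ke_k$, $q=\langle u\mid y\rangle=\sum_{k\in S}u_k^2/Q_k$, and $x=F^*\mathsf x$. We have $h(x)=\langle s\mid x\rangle-h^*(s)$ and
$$h(x\pm\varepsilon y)\ge\langle s\pm\varepsilon u\mid x\pm\varepsilon y\rangle-h^*(s\pm\varepsilon u).$$
In view of (2.2),
$$h(x+\varepsilon y)+h(x-\varepsilon y)-2h(x)\ge\varepsilon^2\Big(2q-\sum_{k\in S}\mu_ku_k^2\Big)+o(\varepsilon^2).$$
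On the other hand, translating the fiber and using Jensen's inequality, we get
$$g(x\pm\varepsilon y)-g(x)\le\sum_{k\in S}\int\big(\phi_k(\xi\pm\varepsilon w_k)-\phi_k(\xi)\big)\pi_k(\xi)\,d\xi.$$
Since $\phi_k(\xi+a)+\phi_k(\xi-a)-2\phi_k(\xi)=\int(|a|-|\zeta-\xi|)_+\,d\phi_k'(\zeta)$, dominated convergence yields
$$g(x+\varepsilon y)+g(x-\varepsilon y)-2g(x)\le\varepsilon^2\sum_{k\in S}w_k^2Q_k+o(\varepsilon^2)=\varepsilon^2q+o(\varepsilon^2).$$
By exactness, the two second differences are equal. Hence $q\le\sum_{k\in S}\mu_ku_k^2$. ☐

*Proof of Theorem 6.1.* The nonredundant coordinates are constant on each fiber. If the other potentials are quadratic, then $\Phi$ restricts, on every fiber meeting its domain, to a quadratic function with the same Hessian. The model is therefore exact. Conversely, suppose that $g=h+\kappa$.

(i): Let $0<L<L_k$. For some $\eta>0$, we have $\phi_k(\xi)\ge L\xi^2/2$ on $[-\eta,\eta]$, and hence $\phi_k(\xi)\ge L\eta|\xi|/2$ outside this interval. Thus $\psi_k(t)\le t^2/(2L)$ for $|t|\le L\eta/2$. Lemma 6.2 therefore applies with $s=0$, $\mathsf x=0$, and $\mu_k=1/L_k$.

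Let $i$ be redundant. The vector $e_i$ is not in the span of the nonredundant vectors, since none of these occurs in a linear relation. Choose $u$ orthogonal to them with $u_i\ne0$. Then (6.1) forces $Q_i=L_i<+\infty$, i.e., $\int(L_i-\phi_i'')\pi_i=0$. Hence $\phi_i''=L_i$ almost everywhere.

(ii): Here every index is redundant, any $d$ coordinates parametrize $\mathcal N$, and each $\psi_k$ is real-valued. For $\sigma\in\mathbb R$, select $\xi_k(\sigma)\in\partial\psi_k(\sigma)$ and set
$$D_k^\sigma(t)=\phi_k(\xi_k(\sigma)+t)-\phi_k(\xi_k(\sigma))-\sigma t\ge0.$$
For $s\in\mathcal H$ and $\mathsf t\in\mathcal N$, set $D_s(\mathsf t)=\sum_kD_k^{s_k}(t_k)$. Since $Fs\perp\mathcal N$, the point $\mathsf x=(\xi_k(s_k))_{k\in\mathbb K}$ satisfies $\Phi(\mathsf x+\mathsf t)=\Phi(\mathsf x)+D_s(\mathsf t)$, and it minimizes $\Phi$ on its fiber. Exactness gives
$$(\forall s\in\mathcal H)\quad\int_{\mathcal N}e^{-D_s}=e^{-\kappa}.\tag{6.2}$$

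*Step 1: uniform bounds.* Fix $k$ and a set $I$ of $d-1$ other indices. Given $\sigma$, choose $s$ with $s_k=\sigma$ and $s_j=0$ on $I$. In (6.2), discard the terms with indices outside $I\cup\{k\}$ and integrate in the remaining coordinates. We obtain $\int e^{-D_k^\sigma}\ge2\eta$ for some $\eta>0$ independent of $\sigma$. On the other hand, the subgradient inequalities at $\xi_k(\sigma\pm b)$ give, for $b>0$,
$$\int e^{-D_k^\sigma}\le\xi_k(\sigma+b)-\xi_k(\sigma-b)+2/b.$$
Taking $b=2/\eta$, we find that $\xi_k(\sigma+4/\eta)-\xi_k(\sigma)\ge\eta$ for every $\sigma$.

Consequently $\phi_k$ is real-valued, and its subgradients at $\xi_k(\sigma)+t$ differ from $\sigma$ by $O(1+|t|)$, uniformly in $\sigma$. In particular, $\phi_k$ has at most quadratic growth, and $D_s(\mathsf t)\le\alpha(1+\|\mathsf t\|^2)$ with $\alpha$ independent of $s$.

The convex set $\{D_s\le2\alpha\}$ contains the unit ball of $\mathcal N$ and, by (6.2), has volume at most $e^{2\alpha-\kappa}$. It is therefore bounded uniformly in $s$. Since $D_s$ is convex and $D_s(0)=0$, we get, after enlarging $\alpha$,
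$$\|\mathsf t\|/\alpha-\alpha\le D_s(\mathsf t)\le\alpha(1+\|\mathsf t\|^2).\tag{6.3}$$
Thus, uniformly in $s$, the densities $\pi_k(\xi_k(s_k)+\cdot)$ decay exponentially and are bounded away from $0$ on compact sets. Together with the bound on the subgradients, this shows that $Q_k$ is bounded uniformly in $s$.

*Step 2: approaching the maximal curvatures simultaneously.* Fix $i\in\mathbb K$ and take $u\ne0$ orthogonal to $N-1$ frame vectors with indices other than $i$. Then $S=\{k\mid u_k\ne0\}$ contains $i$ and has $d+1\le N$ elements, so the numbers $(s_k)_{k\in S}$ can be prescribed freely.

By the duality between Lipschitz differentiability and strong convexity, $1/L_k$ is the essential infimum of the almost everywhere defined second derivative of $\psi_k$. Hence there is a sequence $(s^n)_{n\in\mathbb N}$ in $\mathcal H$ such that, for every $k\in S$, $\psi_k$ has a second-order expansion at $s_k^n$ and $\psi_k''(s_k^n)\to1/L_k$.

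By (6.1) and the inequalities $Q_k\le L_k$, we have $Q_k\to L_k$ along this sequence for every $k\in S$. Step 1 then shows that $L_k<+\infty$ and that the nonnegative functions $L_k-(D_k^{s_k^n})''$ tend to $0$ in $L^1_{\rm loc}$. Integrating twice, we get
$$(\forall k\in S)(\forall t\in\mathbb R)\quad D_k^{s_k^n}(t)\to L_kt^2/2.\tag{6.4}$$

*Step 3: comparison.* Set
$$\overline D_n(\mathsf t)=\sum_{k\in S}L_kt_k^2/2+\sum_{k\notin S}D_k^{s_k^n}(t_k)\ \ge\ D_{s^n}(\mathsf t).$$
By (6.2)–(6.4) and dominated convergence, $\int_{\mathcal N}e^{-\overline D_n}\to e^{-\kappa}$.

Now set $v^n=s^n-(s_i^n/u_i)u$ and $\chi(t)=L_it^2/2-D_i^0(t)\ge0$. Then $v_i^n=0$, and $v_k^n=s_k^n$ for $k\notin S$. Moreover, $D_k^\sigma(t)\le L_kt^2/2$ for every $k\in S$ and every $\sigma$. Therefore $D_{v^n}(\mathsf t)\le\overline D_n(\mathsf t)-\chi(t_i)$, and (6.2) yields
$$\int_{\mathcal N}\chi(t_i)e^{-\overline D_n(\mathsf t)}d\mathsf t\le e^{-\kappa}-\int_{\mathcal N}e^{-\overline D_n}\to0.$$
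By (6.3), the functions $e^{-\overline D_n}$ have a common strictly positive continuous minorant. Since $\chi$ is continuous, $\chi=0$. Thus $\phi_i$ is quadratic. ☐

## 7 Non-Gaussian exact models

Our first example shows that supercoercivity cannot be removed from Theorem 6.1(ii). It relies on the classical fact that the log-gamma location family has a one-dimensional sufficient statistic [6]. The same fact underlies the gamma case of [1].

**Example 7.1 (log-gamma distribution)** Let $K=N+1$, suppose that $\sum_ke_k=0$, and set $\phi_k(\xi)=e^\xi-\alpha_k\xi$ with $\alpha_k>0$. Then the model is exact.

*Proof.* The space $\mathcal N$ is spanned by $\mathbf 1=(1,\dots,1)$. With $\alpha=\sum_k\alpha_k$, we have
$$\Phi(\mathsf x+t\mathbf 1)=e^t\sum_ke^{\xi_k}-\alpha t-\sum_k\alpha_k\xi_k.$$
Up to a translation in $t$ and an additive constant, this is the fixed function $e^t-\alpha t$. Hence $g-h$ is constant. ☐

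The second example shows that the curvature condition in Theorem 6.1(i) cannot be removed, and that Theorem 6.1(ii) fails at $K=2N=2$.

**Example 7.2 (periodically perturbed Gaussians)** Let $N=1$ and $e_1=e_2=1$. There exist even, strongly convex potentials with Lipschitz derivatives, neither of them quadratic, for which the model is exact.

*Proof.* Fix a small $\varepsilon>0$. Let $\mathcal W$ be the set of even $2\pi$-periodic functions $w$ with $w(0)=0$ and an $\varepsilon$-Lipschitz derivative. It is convex, and compact in the uniform norm. For $w\in\mathcal W$, set
$$\psi_\pm(s)=s^2/2+w(s)\pm\varepsilon\cos s\quad\text{and}\quad\phi_\pm=\psi_\pm^*.$$
The functions $\phi_\pm(\xi)-\xi^2/2$ are even and $2\pi$-periodic, and they are $O(\varepsilon)$ together with their first two derivatives. All estimates below are uniform in $w$ and $x$.

Up to a constant,
$$g(x)=-\ln\int e^{-\phi_+(x/2+t)-\phi_-(x/2-t)}dt.$$
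Thus $g(x)-x^2/4$ is even and $4\pi$-periodic, and
$$\mathcal Tw\colon s\mapsto\big(g^*(s)-g^*(0)-s^2\big)/2$$
is even and $2\pi$-periodic. The map $\mathcal T$ is continuous, because conjugation and the logarithmic integral are Lipschitz for the uniform distance.

Let $\pi_\pm$ be the densities of the two coordinates on the fiber over $x$. Differentiation gives
$$4g''(x)=\int\phi_+''\pi_++\int\phi_-''\pi_--\operatorname{Var}(\phi_+'+\phi_-').$$
The variance is $O(\varepsilon^2)$, since $\phi_+'+\phi_-'=x+O(\varepsilon)$ on the fiber. Moreover, $\pi_\pm(\xi)=(1+O(\varepsilon))\gamma(\xi-x/2)$, where $\gamma(t)=e^{-t^2}/\sqrt\pi$. The substitution $\xi=\psi_\pm'(s)$ yields
$$\int\phi_\pm''\pi_\pm-1=\int\pi_\pm(\psi_\pm'(s))\big(1-\psi_\pm''(s)\big)ds=-\big(\gamma*(w''\mp\varepsilon\cos)\big)(x/2)+O(\varepsilon^2).$$
The cosine terms cancel in the sum, so that
$$2g''(x)=1-(\gamma*w'')(x/2)+O(\varepsilon^2).$$

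The function $w''$ has zero mean, and the periodization of $\gamma$ is bounded away from $0$. Hence $\|\gamma*w''\|_\infty\le q\varepsilon$ for a universal $q<1$. It follows that $\|(\mathcal Tw)''\|_\infty\le q\varepsilon+O(\varepsilon^2)<\varepsilon$ when $\varepsilon$ is small, and Schauder's theorem provides a fixed point $w\in\mathcal W$.

For this $w$, $g^*-g^*(0)=\psi_++\psi_-=h^*$, so the model is exact. Finally, $\|w''\|_\infty<\varepsilon$, so neither of the periodic functions $w\pm\varepsilon\cos$ is constant. Thus neither potential is quadratic. ☐

**Remark 7.3** We do not know whether the restriction $K<2N$ in Theorem 6.1(ii) can be removed when $N\ge2$.
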